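# The Price of Covariate Balance: A Sharp Information Bound for Experimental Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experimental design improves on coin flipping only by giving up randomness. We find the rate of exchange. Suppose a design multiplies the excess variance of treatment effect estimation by factors $t_1,t_2,\ldots$ along orthogonal outcome models. Then it must give up at least $\frac12\sum_j(t_j-1-\log t_j)$ nats of entropy, after an $n^{-1/2}$ correction to each factor. The inequality holds in finite samples, for every covariate distribution and every design with treatment probability one half. Since a design has only one bit per unit to spend, this puts explicit limits on all balancing methods at once. We show that the bound is attained, including when the number of covariates $d$ is comparable to $n$. For additive Sobolev models of smoothness $s\geq1$ with $n^{1-\varepsilon}\leq d\ll n$ uniform covariates, the minimax excess variance is $(C_s+o(1))(d/n)^{2s}$, with $C_s$ in closed form.

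## 1 Introduction

Stratification, matching, rerandomization and discrepancy minimization share a mechanism. Each makes some treatment allocations less likely than they are under coin flipping, in return for a more precise estimate. An experimenter would like to know how much precision can be bought in this way, and how much randomness it costs.

Cytrynbaum (2026) gives a framework for the first question. He measures a design by its excess variance, the gap between the normalized variance of the unadjusted estimator and the Hahn (1998) bound. He shows that no design closes this gap uniformly over full-dimensional smooth models unless $d\ll\log n$, and he recommends balancing additive or bivariate models instead. His design-agnostic lower bounds use outcome models that isolate individual units in small cells. They do not apply to the structured classes he recommends, for which he proves upper bounds only.

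We answer both questions with one inequality. Let $f_1,\ldots,f_D$ be orthonormal functions of the covariates. Let $t_j$ be the excess variance of a design under outcome model $f_j$, relative to coin flipping. Let $\mathcal I\leq n\log2$ be the entropy that the design gives up. We show that
$$
\frac12\sum_{j=1}^D\big(\tilde t_j-1-\log\tilde t_j\big)\leq\mathcal I,\qquad \tilde t_j=t_j+\frac{1-t_j}{\sqrt n}.\tag{1.1}
$$
Nothing is assumed about the covariate distribution, the size of $D$, or the smoothness or tails of the $f_j$.

For a concrete case, take $n=3000$ units and 50 independent covariates, which generate 19,600 three-way interactions. By (1.1), no design can remove more than 54% of the excess variance due to these interactions, on average. Keeping the best of 10,000 complete randomizations, by any criterion, cannot remove more than 22% of the excess variance due to the 1,225 two-way interactions.

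The left side of (1.1) is a relative entropy between two Gaussian laws, so the inequality would be immediate if imbalances were Gaussian. In general they are not, and the usual counting argument fails. For example, take $D$ equally likely strata, with $n$ even and $n/D$ a large constant. The expected number of perfectly balanced allocations is then exponentially large, although a typical sample has none.

Our proof rests on a different observation. Split a sample at random, run a design on each half, and forget the split. This doubles the sample size and preserves every $t_j$, but it costs no more entropy than running the design once. Repeating the step drives the imbalances to a Gaussian limit at fixed cost.

The paper has four main results.

1. Section 3 proves (1.1) in matrix form and derives finite-sample limits for arbitrary outcome classes.
2. Section 4 shows that the bound is attained. For fixed $D$, this holds under every covariate distribution. For additive features of independent covariates with $d\asymp n$, every profile of variance reductions costing at most $n/4$ nats is attained.
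3. Section 5 gives minimax lower bounds with explicit constants for Sobolev models of every interaction order.
4. Section 5 also shows that the constant is exact for additive models with $s\geq1$ and $n^{1-\varepsilon}\leq d\ll n$. The minimax rate is $(d/n)^{2s}$, whereas the guarantee in Cytrynbaum (2026) saturates at $d\log n/n$. For linear models the minimax value is asymptotic to $(4/e)\,4^{-n/d}$ when $n/\log n\ll d\ll n$.

### 1.1 Related Literature

We work with the excess variance criterion of Cytrynbaum (2026), which has a precursor in Kallus (2018). Harshaw et al. (2024) study the tradeoff between balance and robustness for fixed units. Banerjee et al. (2020) bound the loss of robustness from rerandomization in terms of the logarithm of the number of draws. Krieger et al. (2019) use entropy to measure how random a design is.

Limits on variance reduction are known for particular procedures. Morgan and Rubin (2012) compute the gain from Mahalanobis rerandomization under normality, and Wang and Li (2022) let the number of covariates grow. Tao and Zhang (2026) show that two families of sequential designs improve the order of imbalance only with $o(n)$ features. Inequality (1.1) covers all designs and needs no distributional conditions.

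In discrepancy theory, the scale $2^{-n/d}$ is known for vectors with independent continuous entries (Karmarkar et al., 1986; Turner et al., 2020). Sharp thresholds are known for the symmetric binary perceptron (Aubin et al., 2019; Perkins and Xu, 2021; Abbe et al., 2021). The lower bounds in this work are first moment calculations for the distribution at hand. To our knowledge, it is new that the Gaussian first moment bound holds for every distribution. Our attainment proof follows the second moment method of these papers. It adds a concentration step as in Frieze (1990) and a Lindeberg replacement as in Chatterjee (2006).

Proving Gaussian extremality by repeated doubling is a classical strategy (Lieb, 1990; Geng and Nair, 2014). The change of variables in Lemma 3.2 is a discrete version of the sum-and-difference rotation used there, and for lattices by Regev and Stephens-Davidowitz (2017). The constant in Section 5 plays the role for design that the constant of Pinsker (1980) plays for estimation.

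## 2 Setup

Unit $i\in[n]$ has covariates $\psi_i$, potential outcomes $Y_i(0),Y_i(1)$, and assignment $Z_i\in\{-1,1\}$. Throughout, $n\geq2$.

**Assumption 2.1.** The triples $(\psi_i,Y_i(0),Y_i(1))$ are iid with law $P$, and the outcomes are square integrable. The covariate law $P_\psi$ is arbitrary.

**Definition 2.2 (Admissible Designs).** A design $\sigma$ is a conditional law of $Z$ given $\psi_{1:n}$, with $Z$ conditionally independent of the outcomes. It is admissible, written $\sigma\in\mathcal D_n$, if $E[Z_i|\psi_{1:n}]=0$ for all $i$. It is sign symmetric if $Z$ and $-Z$ have the same conditional law.

Let $\widehat\theta=2n^{-1}\sum_iZ_iY_i$, where $Y_i$ is the observed outcome. The excess variance is $\mathcal V_n(\sigma,P)=n\operatorname{Var}(\widehat\theta)-V^*(P)$, where $V^*(P)$ is the Hahn bound. The outcome model is $m(\psi)=E[(Y(1)+Y(0))/2\,|\,\psi]$. For $f\in L^2(P_\psi)$, define
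$$
R_\sigma(f)=\frac1nE\Big[\Big(\sum_{i=1}^nZ_if(\psi_i)\Big)^2\Big].
$$

**Proposition 2.3 (Cytrynbaum, 2026, Proposition 2.3).** *For every $\sigma\in\mathcal D_n$, we have $\mathcal V_n(\sigma,P)=4R_\sigma(m)$.*

The cited proof uses only Assumption 2.1. Coin flipping has $R_\sigma(f)=E[f(\psi)^2]$, so for $f$ of unit norm we call $R_\sigma(f)$ the *variance ratio*.

Write $H$ for Shannon entropy in nats.

**Definition 2.4 (Information Cost).** The information cost of $\sigma$ is $\mathcal I(\sigma)=n\log2-H(Z|\psi_{1:n})$.

This is the relative entropy between the laws of $(\psi_{1:n},Z)$ under $\sigma$ and under coin flipping.

**Example 2.5.** Every design has $\mathcal I\leq n\log2$, and every matched-pairs design has $\mathcal I\leq\frac n2\log2$. A design that selects one of $M$ independent complete randomizations gives each allocation probability at most $M/\binom n{n/2}$. Hence $\mathcal I\leq\log M+\frac12\log(2n)$, whatever the selection rule.

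## 3 The Information Cost of Balance

### 3.1 A Bound for All Designs

Let $f=(f_1,\ldots,f_D)'$ be orthonormal in $L^2(P_\psi)$, and define
$$
T_\sigma=\frac1nE\Big[\Big(\sum_iZ_if(\psi_i)\Big)\Big(\sum_iZ_if(\psi_i)\Big)'\Big].
$$
Its diagonal entries are the variance ratios. Set
$$
\ell(t)=\tfrac12(t-1-\log t),\qquad\Lambda(T)=\tfrac12(\operatorname{tr}T-D-\log\det T).
$$
Then $\Lambda(T)$ is the relative entropy of $N(0,T)$ with respect to $N(0,I)$. Hadamard's inequality gives $\Lambda(T)\geq\sum_j\ell(T_{jj})$, so the next result implies (1.1).

**Theorem 3.1 (Information Bound).** *For every covariate law, every design $\sigma$ and every orthonormal system,*
$$
\Lambda\big((1-\delta)T_\sigma+\delta I\big)\leq\mathcal I(\sigma)\qquad\text{for }\delta=n^{-1/2}.\tag{3.1}
$$
*For arbitrary $\delta\in(0,1)$, the same inequality holds with $2\log^2(2/\delta)$ added to the right side.*

Some correction $\delta>0$ is needed, because complete randomization balances the constant function exactly at finite cost. The proof shows that $\delta=0$ is allowed when the sample size is Poisson.

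The bound is two-sided, since $\ell$ is also positive for $t>1$. Variance reduction and variance inflation draw on the same budget. A design that spends its budget efficiently on some directions therefore has little left with which to harm others. We use this in Section 5 to obtain robustness to misspecification.

### 3.2 Hidden Splitting

The theorem rests on the following lemma.

**Lemma 3.2 (Hidden Splitting).** *For each $k\geq0$, let $\sigma_k$ be a sign-symmetric design for $k$ units. Given $N$ units, draw labels $\epsilon\in\{-1,1\}^N$ independently of the covariates, and let $K$ count the positive labels. Apply $\sigma_K$ and $\sigma_{N-K}$ independently to the two groups. The resulting design $\sigma^*$ is sign symmetric, and*
$$
\mathcal I(\sigma^*)\leq\frac{E\,\mathcal I(\sigma_K)+E\,\mathcal I(\sigma_{N-K})}2+\frac{N\log2-H(\epsilon)}2.\tag{3.2}
$$

With independent fair labels the last term vanishes. The two costs are then averaged, where one would expect them to add. The reason is that reversing every assignment in the second group produces another draw from $\sigma^*$. The two draws together reveal the split, so each must carry half of its entropy.

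**Remark 3.3 (Unequal Allocation).** The argument uses treatment probability one half, and the analogous inequality is false for small treatment probability $p$. Let $N$ be Poisson with mean $1/p$. Treat a uniformly random set of size $\lfloor pN\rfloor$ or $\lceil pN\rceil$, with mean size $pN$. As $p\to0$, the variance ratio of the constant function tends to zero. The relative entropy with respect to independent assignment stays bounded.

### 3.3 Limits for Any Outcome Class

For $x\geq0$, let $\rho(x)\in(0,1]$ solve $\ell(\rho)=x$. Then $\rho(x)\geq\max\{e^{-1-2x},\,1-2\sqrt x\}$.

**Corollary 3.4 (Dimension Bound).** *Let $\bar R=D^{-1}\sum_jR_\sigma(f_j)$. Then*
$$
\bar R\geq\rho\big(\mathcal I(\sigma)/D\big)-n^{-1/2}\geq\rho(n\log2/D)-n^{-1/2}.
$$
*If $n^{2/3}\ll D\ll n$, then also $\bar R\geq(e^{-1}-o(1))\,4^{-n/D}$, uniformly over designs, covariate laws and orthonormal systems.*

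The leading term takes the following values.

| $D/n$ | 0.5 | 1 | 2 | 10 | 100 |
|---|---|---|---|---|---|
| $\rho(n\log 2/D)$ | 0.024 | 0.102 | 0.232 | 0.562 | 0.843 |

Any class containing the outcome models $cf_1,\ldots,cf_D$ has worst-case excess variance at least $4c^2\bar R$. The class need not contain their linear combinations, so the bound applies even if only one direction matters.

For example, take uniform covariates and a smooth, centered, compactly supported function $g$ on $(0,1)$. Fixed multiples of $g(x_j)$ and of $g(x_j)g(x_l)$ lie in the additive and bivariate classes of Cytrynbaum (2026). Uniform efficiency over these classes therefore requires $d=o(n)$ and $d=o(\sqrt n)$, respectively. The figures in the introduction follow from Corollary 3.4 and Example 2.5.

## 4 Designs That Attain the Bound

### 4.1 Gibbs Designs

Fix target ratios $t_1,\ldots,t_D\in(0,1]$ and a set of allocations $\mathcal Z=-\mathcal Z$. The *Gibbs design* draws $z\in\mathcal Z$ with probability proportional to $e^{-Q(z)}$, where
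$$
Q(z)=\frac12\sum_{j=1}^Da_j\Big(\frac1{\sqrt n}\sum_{i=1}^nz_if_j(\psi_i)\Big)^2,\qquad a_j=\frac1{t_j}-1.\tag{4.1}
$$
This design is sign symmetric, and hence admissible. It can be viewed as rerandomization with a smooth acceptance probability.

**Proposition 4.1 (Fixed Dimension).** *Fix any covariate law, orthonormal system and targets, and let $\mathcal Z=\{-1,1\}^n$. As $n\to\infty$, the Gibbs design satisfies $R_\sigma(f_j)\to t_j$ for all $j$ and $\mathcal I(\sigma)\to\sum_j\ell(t_j)$.*

Thus $\ell$ cannot be increased at any point of $(0,1]$, even for a single covariate distribution.

### 4.2 Many Covariates

When the cost is of order $n$, the finite supply of allocations begins to matter. Attainment then depends on pairs of allocations with correlation $q$. For $q\in[0,1]$, define
$$
G(t,q)=2\ell(t)-\sup_{b\geq0}\Big\{\tfrac12\log\big((1+b)^2-q^2b^2\big)-bt\Big\},
$$
$$
h(q)=\tfrac{1+q}2\log(1+q)+\tfrac{1-q}2\log(1-q).
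$$

Let $n$ be even, and suppose $\psi$ has $d$ iid coordinates. Let $\phi_1,\ldots,\phi_r$ be centered orthonormal functions of one coordinate, bounded in absolute value by 2. Consider the Gibbs design that gives each function $f_{jk}(x)=\phi_k(x_j)$ the target $t_k$, with $\mathcal Z=\{z:\sum_iz_i=0\}$. Put $B=\max\{2,\,r,\,n/d,\,d/n,\,1/t_1,\ldots,1/t_r\}$.

**Theorem 4.2 (Attainment).** *Suppose that*
$$
d\sum_{k=1}^rG(t_k,q)\leq nh(q)\qquad\text{for all }q\in[0,1].\tag{4.2}
$$
*There is a universal constant $C$ such that, with $\eta=B^Cn^{-1/5}$:*

1. *$|R_\sigma(f_{jk})/t_k-1|\leq\eta$ for all $j,k$.*
2. *$|\mathcal I(\sigma)-d\sum_k\ell(t_k)|\leq\eta n$.*
3. *Any $d$ orthonormal functions orthogonal to all the $f_{jk}$ have average variance ratio within $\eta$ of one.*

*Condition (4.2) holds whenever $d\sum_k\ell(t_k)\leq n/4$.*

For budgets up to $n/4$, Theorems 3.1 and 4.2 thus describe asymptotically which of these variance profiles can be bought. The next section shows that, for smooth outcome models, the entire budget $n\log2$ can be spent without waste.

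## 5 Exact Minimax Constants

### 5.1 Lower Bounds for Structured Models

In this section covariates are uniform on $[0,1]^d$. Write $m(x)=\sum_{\omega\in\mathbb Z^d}\widehat m(\omega)e^{2\pi\mathrm i\,\omega'x}$. Let $\mathcal W_{d,k}^s$ contain the laws for which $\widehat m(\omega)=0$ whenever $\omega$ has more than $k$ nonzero entries, and
$$
\sum_\omega\|2\pi\omega\|_2^{2s}\,|\widehat m(\omega)|^2\leq1.\tag{5.1}
$$
The intercept is unrestricted. The cases $k=1$, $k=2$ and $k=d$ are periodic versions of the additive, bivariate and full-dimensional classes in Cytrynbaum (2026). Let $v_k$ be the volume of the unit ball in $\mathbb R^k$.

**Theorem 5.1 (Minimax Lower Bound).** *Fix $s>0$ and $k\geq1$. If $d\geq k$ and $\binom dk/n\to0$, then*
$$
\inf_{\sigma\in\mathcal D_n}\sup_{P\in\mathcal W^s_{d,k}}\mathcal V_n(\sigma,P)\geq(4-o(1))\left(\frac{2s^2\,v_k}{k(2s+k)(2\pi)^k}\cdot\frac{\binom dk}{n\log2}\right)^{2s/k}.
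$$

### 5.2 Additive and Linear Models

For additive models, this constant is exact. Let $m_1$ be the $L^2$ projection of $m$ onto additive functions, and let $\Delta(P)=4E[(m-m_1)^2]$ be the variance gap.

**Theorem 5.2 (Additive Models).** *Fix $s\geq1$. There is $\varepsilon>0$ such that, if $n\to\infty$ through even values and $n^{1-\varepsilon}\leq d=o(n)$, then*
$$
\inf_{\sigma\in\mathcal D_n}\sup_{P\in\mathcal W^s_{d,1}}\mathcal V_n(\sigma,P)=(C_s+o(1))\Big(\frac dn\Big)^{2s},\qquad C_s=4\left(\frac{2s^2}{(2s+1)\,\pi\log2}\right)^{2s}.
$$
*A Gibbs design attains this value. The same design satisfies*
$$
\mathcal V_n(\sigma,P)\leq(1+o(1))\big(\Delta(P)+C_s(d/n)^{2s}\big)\tag{5.2}
$$
*uniformly over all laws with uniform covariates for which $m_1$ satisfies (5.1).*

At $s=1$, the minimax excess variance is about $0.375\,(d/n)^2$. The optimal design gives frequency $\omega$ the variance ratio $\min\{1,(|\omega|/J)^{2s}\}$, with the cutoff $J$ set so that the total cost is one bit per unit. By (5.2), this aggressive balancing has no first-order effect on outcome variation outside the additive model.

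Let $\mathcal L_d$ contain the laws with uniform covariates, affine $m$, and $\operatorname{Var}(m(\psi))\leq1$.

**Theorem 5.3 (Linear Models).** *If $n\to\infty$ through even values and $n/\log n\ll d\ll n$, then*
$$
\inf_{\sigma\in\mathcal D_n}\sup_{P\in\mathcal L_d}\mathcal V_n(\sigma,P)=\Big(\frac4e+o(1)\Big)\,4^{-n/d}.
$$

Hence the second bound in Corollary 3.4 is sharp in this range, including the factor $e^{-1}$. No covariate distribution is asymptotically easier to balance than independent uniform covariates.

**Remark 5.4 (Computation).** We do not know how to sample these designs in polynomial time. For the symmetric perceptron, there is strong evidence that efficient algorithms cannot push variance ratios much below order $d/n$ (Gamarnik et al., 2022; Vafa and Vaikuntanathan, 2025). This suggests that the saturation of the Gram-Schmidt walk guarantees near $d/n$ is computational. We do not prove this. Theorem 5.2 shows that the saturation is not a statistical barrier.

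## 6 Discussion and Recommendations for Practice

The information bound can be evaluated before any data are collected. An experimenter counts the outcome directions of concern, chooses a target ratio $t$, and compares $D\ell(t)$ with the budget of the proposed design. Halving the excess variance costs about 0.1 nats per direction, and a tenfold reduction costs about 0.7. Rerandomization has a budget that grows only logarithmically in the number of draws, so it suits short lists of covariates under any criterion. When $D$ is several times $n$, no design removes all but a small share of the excess variance, and the working model should be made smaller.

Three questions remain open. We have not shown that the constant in Theorem 5.1 is attained for $k\geq2$, for $s<1$, or for small $d$. The sharp inequality for unequal allocation is unknown, and by Remark 3.3 it cannot be the Gaussian one in general. Finally, it would be useful to know the exact frontier for polynomial-time designs.

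## Appendix A Proofs

**Notation.** We write $\tilde x=(1-n^{-1/2})x+n^{-1/2}$. Brackets $\langle\cdot\rangle$ denote averages over $z$ under a Gibbs law. The letter $C$ denotes a universal constant whose value may vary.

### A.1 Proofs for Section 3

**Proof of Lemma 3.2.** Abbreviate $\psi=\psi_{1:N}$ and set $Z^\circ_i=\epsilon_iZ_i$. Given $(\psi,\epsilon)$, the assignments in the two groups are independent and each is sign symmetric. Hence $Z$, $-Z$ and $Z^\circ$ have the same law given $(\psi,\epsilon)$, and therefore also given $\psi$. The pairs $(Z,Z^\circ)$ and $(\epsilon,Z)$ determine each other. By subadditivity of entropy,
$$
2H(Z|\psi)\geq H(Z,Z^\circ|\psi)=H(\epsilon)+H(Z|\psi,\epsilon).
$$
Given $\epsilon$, the covariates in each group are iid. Thus $H(Z|\psi,\epsilon)=N\log2-E\,\mathcal I(\sigma_K)-E\,\mathcal I(\sigma_{N-K})$. Rearranging gives (3.2). ∎

**Proof of Theorem 3.1.**

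*Step 1: Poisson sample size.* Let $(\sigma_k)_{k\geq0}$ be any family of sign-symmetric designs. Draw $N\sim\operatorname{Poisson}(\lambda)$, apply $\sigma_N$, and set $W=\sum_{i\leq N}Z_if(\psi_i)$. This vector has mean zero and finite second moments. We claim that
$$
\Lambda(\Sigma)\leq E\,\mathcal I(\sigma_N),\qquad\Sigma=E[WW']/\lambda.\tag{A.1}
$$

Apply Lemma 3.2 at every sample size, with independent fair labels, to obtain a new sign-symmetric family. Run the new family on a $\operatorname{Poisson}(2\lambda)$ sample. The two groups are independent $\operatorname{Poisson}(\lambda)$ samples. The imbalance is therefore a sum of two independent copies of $W$. By (3.2), the expected cost is at most $E\,\mathcal I(\sigma_N)$.

After $r$ repetitions, we have a family for $\operatorname{Poisson}(2^r\lambda)$ samples with expected cost at most $E\,\mathcal I(\sigma_N)$. Its imbalance is a sum of $2^r$ independent copies of $W$. Let $\mu_r$ be the law of this imbalance divided by $\sqrt{2^r\lambda}$, and let $\nu_r$ be the corresponding law under coin flipping.

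The expected cost is the relative entropy between the two joint laws of sample size, covariates and assignments. Data processing gives $\mathrm{KL}(\mu_r\|\nu_r)\leq E\,\mathcal I(\sigma_N)$. By the central limit theorem, $\mu_r\Rightarrow N(0,\Sigma)$ and $\nu_r\Rightarrow N(0,I)$. Relative entropy is jointly lower semicontinuous under weak convergence (Posner, 1975). This proves (A.1).

*Step 2: Fixed sample size.* Apply $\sigma$ to the units in uniformly random order, and multiply the result by an independent fair sign. This preserves $T_\sigma$. It does not increase the cost, since conditioning reduces entropy. We may therefore assume that $\sigma$ is sign symmetric and that the pairs $(\psi_i,Z_i)$ are exchangeable. Then
$$
E[Z_1Z_2f(\psi_1)f(\psi_2)']=\frac{T_\sigma-I}{n-1}.
$$

For $k\geq n$, let $\sigma_k$ apply $\sigma$ to the first $n$ units and flip coins for the rest. Its cost is $\mathcal I(\sigma)$. For $k<n$, let $\sigma_k$ draw $n-k$ auxiliary covariates from $P_\psi$, apply $\sigma$, and keep the first $k$ assignments. Its cost is at most $\mathcal I(\sigma)$, because
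$$
H(Z_{1:k}|\psi_{1:k})\geq H(Z_{1:k}|\psi_{1:n})\geq H(Z_{1:n}|\psi_{1:n})-(n-k)\log2.
$$

Take $\lambda=n$ and $M=\min(N,n)$. Expanding $E[WW']$ gives
$$
\Sigma=I+c\,(T_\sigma-I),\qquad c=\frac{E[M(M-1)]}{n(n-1)}\leq1.
$$
Here $E[M(M-1)]=n^2P(N\leq n-2)+n(n-1)P(N\geq n+1)$. Also $P(N=n-1)=P(N=n)\leq(2\pi n)^{-1/2}$. Hence $c\geq1-n^{-1/2}$.

The map $u\mapsto\Lambda(I+u(T_\sigma-I))$ is convex and nonnegative on $[0,1]$ and vanishes at zero, so it is nondecreasing. Thus (A.1) implies (3.1), for every $\delta\in[n^{-1/2},1)$.

*Step 3: Smaller $\delta$.* Given a sign-symmetric design for $k$ units, apply Lemma 3.2 to $2k$ units with a uniformly random split into equal halves. The matrix $T_\sigma$ is unchanged, since cross terms vanish by sign symmetry. As $\binom{2k}k\geq4^k/(2\sqrt k)$, the cost rises by at most $\frac14\log(4k)$.

Start from $k=n$ and repeat until $k\geq\delta^{-2}$. This takes at most $2\log_2(1/\delta)$ steps, each costing at most $\frac12\log(2/\delta)$. The total is at most $2\log^2(2/\delta)$. Now apply Step 2 to the final design. ∎

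**Proof of Corollary 3.4.** Hadamard's inequality, convexity of $\ell$ and Theorem 3.1 give $D\,\ell((1-\delta)\bar R+\delta)\leq\mathcal I(\sigma)$ for $\delta=n^{-1/2}$. Hence $\bar R+\delta\geq\rho(\mathcal I(\sigma)/D)$.

For the second claim, take $\delta=16^{-n/D}$. The added term is $O(n^2/D^2)=o(D)$. Using $\rho(x)\geq e^{-1-2x}$, we obtain $\bar R+\delta\geq e^{-1-o(1)}4^{-n/D}$. Finally, $\delta=o(4^{-n/D})$. ∎

### A.2 Proofs for Section 4

For the Gibbs design (4.1), define
$$
U=-\log\Big(2^{-n}\sum_{z\in\mathcal Z}e^{-Q(z)}\Big),\qquad U^*=\frac12\sum_j\log\frac1{t_j},\qquad\mathcal E=E[U]-U^*.
$$
The first lemma uses Theorem 3.1 to reduce attainment to an upper bound on $\mathcal E$. Functions with target one do not affect the design, so they may be appended to the system freely.

**Lemma A.1 (Stability).** *Let $R_j=R_\sigma(f_j)$ for the Gibbs design. Then*
$$
\sum_j\ell(\tilde R_j/t_j)\leq\mathcal E+\frac1{2\sqrt n}\sum_ja_j,\qquad\mathcal I(\sigma)=\sum_j\ell(t_j)+\mathcal E+\frac12\sum_ja_j(t_j-R_j).
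$$

*Proof.* The probability of $z\in\mathcal Z$ is $2^{-n}e^{U-Q(z)}$. Hence $\mathcal I(\sigma)=E[U]-\frac12\sum_ja_jR_j$. For $x>0$,
$$
\ell(x)+\tfrac12a_jx-\tfrac12\log(1/t_j)=\ell(x/t_j).
$$
Taking $x=t_j$ and summing gives the second claim. For the first, take $x=\tilde R_j$ and sum. Then use $\sum_j\ell(\tilde R_j)\leq\mathcal I(\sigma)$ and $\tilde R_j-R_j\leq n^{-1/2}$. ∎

**Proof of Proposition 4.1.** Almost surely, $n^{-1}\sum_if(\psi_i)f(\psi_i)'\to I$ and $\max_{i\leq n}\|f(\psi_i)\|^2/n\to0$. The Lindeberg central limit theorem for the signs then gives $U\to U^*$ almost surely. By Jensen's inequality, $0\leq U\leq(2n)^{-1}\sum_{i,j}a_jf_j(\psi_i)^2$, and these averages are uniformly integrable. Hence $\mathcal E\to0$, and Lemma A.1 applies. ∎

The next lemma collects the properties of $G$. Let $A_s=\int_0^1\ell(x^{2s})\,dx=2s^2/(2s+1)$.

**Lemma A.2 (Overlap Bounds).** *Let $t\in(0,1]$ and $q\in[0,1]$.*

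*(a) $G(t,q)$ is nonnegative and nonincreasing in $t$. It is at most $\min\{1,2q^2\}\,\ell(t)$, and at most $-\frac12\log(1-q^2)$.*

*(b) For $s\geq1$, we have $\int_0^1G(x^{2s},q)\,dx\leq A_s\,h(q)/\log2$.*

*Proof.* Put $c=\sqrt{1-q^2}$. The objective in the definition of $G$ is concave in $b$, with first-order condition $tc^2b^2+(2t-c^2)b=1-t$. Substitution shows that the maximizer is $b=(1-t)/(t(1+y))$, where $y=y(t)\in[0,q^2]$ solves
$$
t(q^2-y^2)=c^2y.\tag{A.2}
$$
The supremum vanishes at $t=1$ and has derivative $-b$ in $t$. Since $\ell(t)=\int_t^1\frac{1-u}{2u}\,du$, we obtain
$$
G(t,q)=\int_t^1\frac{1-u}{2u}\,w(u)\,du,\qquad w=\frac{2y}{1+y}.\tag{A.3}
$$
As $0\leq w\leq\min\{1,2q^2\}$, this proves all of (a) except the last bound. That bound follows by evaluating the objective at $b=1/t-1$.

For (b), the cases $q=0$ and $q=1$ follow from (a), so let $0<q<1$. The inequality $(y-1+c)^2\geq0$ is equivalent to $q^2-y^2\leq2(1-c)(1-y)$. Together with (A.2) at $t=u$, it gives
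$$
\frac{2y}{1-y}\leq\beta u,\qquad\beta=\frac{4(1-c)}{c^2}.
$$
Hence $1-w(u)\geq1/(1+\beta u)$.

Let $\gamma=1/(2s)\leq1/2$. By (A.3) and Fubini's theorem, the integral in (b) equals $A_sE[w(X)]$, where $X\sim\operatorname{Beta}(\gamma,2)$. The ratio of this density to the $\operatorname{Beta}(\frac12,\frac32)$ density is decreasing, so $X$ is stochastically smaller than the latter law. Therefore
$$
1-E[w(X)]\geq\frac4\pi\int_0^1\frac{\sqrt{1-x^2}}{1+\beta x^2}\,dx=\frac2{1+\sqrt{1+\beta}}=c.
$$

It remains to check the standard inequality $(1-c)\log2\leq h(q)$. We have
$$
h(q)=\sum_{j\geq1}\frac{q^{2j}}{2j(2j-1)},\qquad1-c=\sum_{j\geq1}\binom{2j}j\frac{q^{2j}}{4^j(2j-1)}.
$$
The ratio of the second coefficient to the first is $2j\binom{2j}j4^{-j}$, which increases in $j$. The coefficients of $h(q)-(1-c)\log2$ are thus first positive and then negative. They sum to zero, so the series is nonnegative on $[0,1]$. ∎

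**Proof of Theorem 4.2.** The final assertion follows from $G\leq2q^2\ell$ and $h(q)\geq q^2/2$. Now assume (4.2).

For an array $\xi=(\xi_{ijk})$, let $S_{jk}(z)=n^{-1/2}\sum_iz_i\xi_{ijk}$. Define $Q=\frac12\sum_{j,k}a_kS_{jk}^2$, and define $U$ from $Q$ as above. The design corresponds to $\xi_{ijk}=\phi_k(\psi_{ij})$. Here $U^*=\frac d2\sum_k\log(1/t_k)\leq B^3n$. In Steps 1 and 2, the entries of $\xi$ are independent standard normal.

*Step 1: Second moment.* Let $\mathcal A$ be the set of $z\in\mathcal Z$ with $\sum_jS_{jk}(z)^2\leq dt_k$ for all $k$. For $t\leq1$, integrating the chi-square density and using Stirling's formula gives
$$
P(\chi^2_d\leq dt)\geq e^{-dt/2}\frac{(dt/2)^{d/2}}{\Gamma(d/2+1)}\geq\frac{e^{-d\ell(t)}}{3\sqrt d}.
$$
So $p=P(z\in\mathcal A)\geq(9d)^{-r/2}\exp(-d\sum_k\ell(t_k))$.

Suppose $|n^{-1}\sum_iz_i\bar z_i|=q$. The pairs $(S_{jk}(z),S_{jk}(\bar z))$ are independent standard bivariate normals with correlation $\pm q$. For each $k$, apply Chernoff's bound to the event $\sum_j(S_{jk}(z)^2+S_{jk}(\bar z)^2)\leq2dt_k$. With (4.2), this gives
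$$
P(z,\bar z\in\mathcal A)\leq\exp\Big(-d\sum_k\big[2\ell(t_k)-G(t_k,q)\big]\Big)\leq(9d)^rp^2e^{nh(q)}.
$$

For fixed $z$, the signed correlation takes at most $n+1$ values. Each value $\pm q$ is taken by at most $2^ne^{-nh(q)}$ vectors $\bar z$. Since $|\mathcal Z|\geq2^n/(n+1)$,
$$
E|\mathcal A|^2\leq(9d)^r(n+1)^2(E|\mathcal A|)^2.
$$
By the Paley-Zygmund inequality, $|\mathcal A|\geq p|\mathcal Z|/2$ with probability at least $\frac14(9d)^{-r}(n+1)^{-2}$. On $\mathcal A$ we have $Q\leq\frac d2\sum_ka_kt_k$, and $\ell(t_k)+\frac12a_kt_k=\frac12\log(1/t_k)$. Consequently, with $L=CB\log(Bn)$,
$$
P(U\leq U^*+L)\geq e^{-L}.\tag{A.4}
$$

*Step 2: Concentration.* The difference $U-\langle Q\rangle$ is a relative entropy, so $\langle Q\rangle\leq U$. Also $U>0$, and $\partial U/\partial\xi_{ijk}=n^{-1/2}a_k\langle z_iS_{jk}\rangle$. Hence
$$
\|\nabla U\|^2\leq\sum_{j,k}a_k^2\langle S_{jk}^2\rangle\leq2BU.
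$$
Thus $\sqrt U$ is Lipschitz with constant $\sqrt{B/2}$. Gaussian concentration gives $P(\sqrt U\leq E\sqrt U-u)\leq e^{-u^2/B}$, and the Gaussian Poincaré inequality gives $\operatorname{Var}(\sqrt U)\leq B/2$. Comparing with (A.4) yields $E\sqrt U\leq\sqrt{U^*+L}+\sqrt{BL}$. Therefore
$$
E[U]\leq U^*+B^C\sqrt{n\log n}.\tag{A.5}
$$

*Step 3: Replacement.* Replace the $nd$ Gaussian vectors $\xi_{ij}\in\mathbb R^r$, one at a time, by $(\phi_k(\psi_{ij}))_{k\leq r}$. Both kinds of vector have mean zero and identity covariance.

Fix $(i,j)$ and the other vectors. Let $v$ be either candidate for $\xi_{ij}$, and let $g(u)$ be the value of $U$ at $\xi_{ij}=uv$, for $u\in[0,1]$. Then $g'(0)$ is linear in $v$ and $g''(0)$ is quadratic in $v$. Their expectations agree for the two candidates.

Write $A=\operatorname{diag}(a_k)$, $S_j=(S_{jk})_{k\leq r}$ and $Y=S_j'AS_j$. We have $\partial_uQ=n^{-1/2}z_iv'AS_j$, while $\partial_u^2Q$ depends on neither $z$ nor $u$. So $|g'''(u)|$ is the absolute value of the third central moment of $\partial_uQ$ under the Gibbs law. By Cauchy-Schwarz,
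$$
|g'''(u)|\leq8n^{-3/2}(v'Av)^{3/2}\langle Y^{3/2}\rangle.
$$

Let $\langle\cdot\rangle_j$ be the Gibbs average with covariate $j$ deleted from $Q$. The full Gibbs law reweights this one by $e^{-Y/2}$, which decreases in $Y$. Chebyshev's association inequality gives $\langle Y^{3/2}\rangle\leq\langle Y^{3/2}\rangle_j$.

The deleted law is independent of $\xi_{1j},\ldots,\xi_{nj}$. For fixed $z$, each $S_{jk}$ is sub-Gaussian with a universal constant. Hence $E[Y^3]$ and $E[(v'Av)^3]$ are at most $CB^6$, and $E|g'''(u)|\leq CB^6n^{-3/2}$. By Taylor's theorem with integral remainder, the $nd\leq Bn^2$ replacements change $E[U]$ by at most $CB^7\sqrt n$. Thus (A.5) also holds for the actual design.

*Step 4: Conclusion.* The ratio $R_k=R_\sigma(f_{jk})$ does not depend on $j$, by symmetry. Lemma A.1 and (A.5), divided by $d\geq n/B$, give
$$
\ell(\tilde R_k/t_k)\leq B^C\sqrt{\log n/n}.
$$
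For all $x>0$ we have $|x-1|\leq2\sqrt{\ell(x)}+2\ell(x)$. Also $|R_k-\tilde R_k|\leq4n^{-1/2}|\tilde R_k-1|$. These bounds prove part 1.

For part 3, append the $d$ functions with target one. Use convexity of $\ell$ to pass to their average ratio, and argue in the same way.

Finally, the first claim of Lemma A.1 gives $\mathcal E\geq-B^3\sqrt n$, so $|\mathcal E|\leq B^C\sqrt{n\log n}$. Part 2 follows from part 1 and the second claim of that lemma. ∎

### A.3 Proofs for Section 5

**Proof of Theorem 5.1.** Let $\ell_-(t)=\ell(\min\{t,1\})$, which is nonincreasing. Polar coordinates give
$$
\int_{\mathbb R^k}\ell_-(\|x\|^{2s})\,dx=\frac{2s^2v_k}{k(2s+k)}\equiv\alpha.
$$
Define $J_*$ by $\binom dk\alpha J_*^k=n\log2$, so that $J_*\to\infty$. The claimed bound is $(4-o(1))(2\pi J_*)^{-2s}$.

Suppose it fails. Then for some $\zeta>0$, along a subsequence, there are designs with worst-case excess variance at most $4(2\pi J)^{-2s}$, where $J=(1+\zeta)J_*$.

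Each pair $\pm\omega$ with exactly $k$ nonzero entries supplies two orthonormal functions, $\sqrt2\cos(2\pi\omega'x)$ and $\sqrt2\sin(2\pi\omega'x)$. After multiplication by $\|2\pi\omega\|^{-s}$, both satisfy (5.1). Their variance ratios are therefore at most $(\|\omega\|/J)^{2s}$. By (1.1),
$$
\binom dk\sum_{\omega\in(\mathbb Z\setminus\{0\})^k}\ell_-\big((\|\omega\|/J)^{2s}+n^{-1/2}\big)\leq n\log2.
$$
The sum divided by $J^k$ is the integral of a step function that converges almost everywhere to $\ell_-(\|x\|^{2s})$. By Fatou's lemma, the left side is at least $((1+\zeta)^k-o(1))\,n\log2$. This is a contradiction. ∎

**Proof of Theorem 5.2.** The lower bound is Theorem 5.1 with $k=1$. It suffices to prove (5.2).

Let $J=n\log2/(2dA_s)$, so that $4(2\pi J)^{-2s}=C_s(d/n)^{2s}$. For each integer $1\leq l<J$, give both $\sqrt2\cos(2\pi lx)$ and $\sqrt2\sin(2\pi lx)$ the target $(l/J)^{2s}$. By Lemma A.2,
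$$
2d\sum_{1\leq l<J}G\big((l/J)^{2s},q\big)\leq2dJ\int_0^1G(x^{2s},q)\,dx\leq nh(q).
$$
So (4.2) holds. Here $B=O((n/d)^{2s})=O(n^{2s\varepsilon})$. For sufficiently small $\varepsilon$, Theorem 4.2 applies with $\eta\to0$.

For $\omega\in\mathbb Z^d$, let $S_\omega=n^{-1/2}\sum_iZ_ie^{2\pi\mathrm i\,\omega'\psi_i}$ and $R_\omega=E|S_\omega|^2$. We have $S_0=0$. Translating every $\psi_i$ by a common vector modulo one leaves $Q$ unchanged, so it preserves the law of $(\psi_{1:n},Z)$. It follows that $E[S_\omega\overline{S_{\bar\omega}}]=0$ for $\omega\neq\bar\omega$. Since $R_\sigma$ is a bounded quadratic form on $L^2$,
$$
\mathcal V_n(\sigma,P)=4\sum_{\omega\neq0}R_\omega|\widehat m(\omega)|^2.\tag{A.6}
$$
In particular, the normalized sine and cosine at frequency $\omega$ both have variance ratio $R_\omega$.

If $\omega$ is a targeted frequency, part 1 of Theorem 4.2 gives $R_\omega\leq(1+\eta)(\|\omega\|/J)^{2s}$. Now let $\omega\neq0$ be any other frequency. The design is also invariant under permutations and reflections of the coordinates, so $R_\omega$ is constant on the orbit of $\omega$. If $\omega$ has $j$ nonzero entries, this orbit has at least $2^j\binom dj\geq2d$ elements, none of them targeted. Part 3 of Theorem 4.2 then gives $R_\omega\leq1+\eta$.

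Thus every additive frequency satisfies $R_\omega\leq(1+\eta)(\|\omega\|/J)^{2s}$, and every other frequency satisfies $R_\omega\leq1+\eta$. Substituting into (A.6) and applying (5.1) to $m_1$ proves (5.2). ∎

**Proof of Theorem 5.3.** Let $\phi(x)=\sqrt{12}\,(x-\frac12)$. The lower bound is Corollary 3.4 applied to the $d$ functions $\phi(x_j)$.

For the upper bound, put $\kappa=n/d$, $q_0=1-\kappa^{-2}$ and $t=\rho(\kappa h(q_0))$. Then $\kappa h(q_0)=\kappa\log2-o(1)$. Since $\rho(x)=e^{\rho(x)-1-2x}$, we have $t=(e^{-1}+o(1))\,4^{-\kappa}$.

We check (4.2) with $r=1$, using Lemma A.2(a). For $q\geq q_0$, we have $G(t,q)\leq\ell(t)=\kappa h(q_0)\leq\kappa h(q)$. For $q\leq q_0$ and large $\kappa$, convexity in $q^2$ gives
$$
G(t,q)\leq-\tfrac12\log(1-q^2)\leq\frac{q^2}{q_0^2}\log\kappa\leq\frac{\kappa q^2}2\leq\kappa h(q).
$$
Since $\kappa=o(\log n)$, we have $B=n^{o(1)}$. By Theorem 4.2, each $\phi(x_j)$ has variance ratio $(1+o(1))\,t$.

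Reflecting coordinate $j$ preserves the design and reverses the sign of the $j$th imbalance only. The imbalances are therefore uncorrelated. The intercept is balanced exactly. Hence $\mathcal V_n(\sigma,P)\leq(4+o(1))\,t$ uniformly over $\mathcal L_d$. ∎
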